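# A Sharp Factorial Rate for the Gap Between Slack Variable and Sum-of-Squares Tests over a Hyper-Rectangle

Claude

*Autonomous unpublished manuscript*

**Abstract**—Slack Variable (SV) tests certify positivity of a polynomial over a hyper-rectangle by checking a matrix inequality at vertices. They are known to cover the Sum-Of-Squares (SOS) test based on Putinar certificates. This paper determines how much more two of them can do: the test with constant slack variables, and Sato's test with structured parameter-dependent ones. With three or more indeterminates, neither of these two hierarchies contains the other, and each certifies a non-negative polynomial that has no SOS certificate of any degree. The gap is nevertheless very small. If a fixed polynomial $f$ passes either test, then $f+\varepsilon$ has an SOS certificate of degree $2m$ with $m\le(\frac14+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$, and the constant $\frac14$ is optimal. The underlying result concerns the matrix cube problem. For each fixed number $k\ge3$ of parameters, the worst-case error of its matrix SOS relaxation of order $m$, over all matrix sizes, is $m^{-(4+o(1))m}$.

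## I. INTRODUCTION

Many robustness questions in control reduce to the positivity of a polynomial over a box of parameters. The Sum-Of-Squares (SOS) approach looks for a representation $s_0+\sum_i g_is_i$, where the $g_i$ define the box and the $s_i$ are SOS. Such a representation exists for every strictly positive polynomial, scalar [1] or matrix-valued [2], and it can be found by semidefinite programming [3].

The Slack Variable (SV) approach of Peaucelle and Sato [4] instead produces an affine Linear Matrix Inequality (LMI) that is checked at vertices. Sato [5] considers two such tests, one with Parameter-inDependent SVs (PiDSVs) and one with structured Parameter-Dependent SVs (PDSVs). He proves that the PDSV test succeeds whenever his SOS test does, and his tables show it doing better at equal size. The converse is not addressed there. Can the gain from checking vertices always be recovered by raising the SOS degree, and at what cost? Does parameter dependence achieve anything that larger constant slack variables cannot?

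This paper answers both questions. The key is the following question about the matrix cube problem [6]. Given an affine symmetric matrix that is positive semidefinite on $[-1,1]^k$, how closely can it be certified with SOS multipliers of given degree?

Chen and Lall [7] show that quadratic certificates are exact for $k\le2$. Their finite certificates for larger k use multipliers of unrestricted sign, and so are not SOS certificates in the present sense. With SOS multipliers, asymptotic convergence is known [2], [8]. We know of no earlier proof that this convergence can fail to be finite, or that it is always faster than algebraic. For general scalar polynomials on the cube, the first algebraic lower bound is due to Baldi and Slot [9], and the optimal worst-case error $\Theta(m^{-4})$ at order $m$ has been announced in [10]. Bach and Rudi [11] prove exponential convergence for trigonometric polynomials with non-degenerate minimizers. Our upper bound requires affine structure but no non-degeneracy.

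There are three contributions. First, the matrix cube relaxation has error at most $m^{-(4-o(1))m}$ for fixed $k$, independently of the matrix size. Second, for $k\ge3$ this rate is attained by a $4\times4$ matrix, which also yields scalar polynomials separating the two SV hierarchies in both directions. Third, neither SV test can improve an algebraic convergence rate of the SOS test. The PiDSV test even has the same leading constant.

Several ideas come from earlier work. Approximating a non-polynomial SOS decomposition is the method of [11]. Plaumann [12] shows that a loop of lines obstructs SOS representations. Our example combines this obstruction with the classical failure of positive semidefinite completion on a 4-cycle [13]. The use of polynomial growth inequalities for degree lower bounds goes back to Stengle [14].

Throughout, $\langle X\rangle=X+X^T$, matrix inequalities refer to the semidefinite order, $|\cdot|$ is the Euclidean norm, and $\|f\|$ is the maximum of $|f|$ over the box. The Chebyshev polynomials are denoted by $T_j$, so $T_1(t)=t$ and $T_2(t)=2t^2-1$. They act on vectors entrywise. A polynomial has *level* $m$ if its degree in each indeterminate is at most $m$.

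## II. PRELIMINARIES

This section defines the three tests and the problem, and then describes the SV tests without slack variables.

### A. Problem Definition

After scaling, the region is $\Omega=[-1,1]^k$, defined by $g_i=1-\theta_i^2\ge0$. A polynomial matrix is SOS if it equals $R^TR$ for some polynomial matrix $R$.

Let $\mathcal P_m$ consist of all $S_0+\sum_ig_iS_i$, of any matrix size, such that the $S_i$ are SOS and each summand has level $2m$. Let $\bar{\mathcal P}_m$ be defined in the same way with total degree at most $2m$, as in [3]. Thus
$$\bar{\mathcal P}_m\subset\mathcal P_m\subset\bar{\mathcal P}_{km}.$$

Fix $m\ge2$, and let $\check\theta$ list the monomials $\theta^\alpha$ with $\alpha\in\{0,\dots,m\}^k$. Write $e_\alpha$ for the corresponding unit vectors and $\iota_i$ for the $i$-th unit multi-index. Let
$$\Psi_i(\theta_i)=\theta_i\Psi_i^{[\infty]}+\Psi_i^{[0]}$$
have the columns $\theta_ie_\alpha-e_{\alpha+\iota_i}$ with $\alpha_i<m$. Then $\check\theta^T\Psi_i(\theta_i)=0$. Put
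$$\mathcal K=\Big\{\Big\langle\sum_i\Psi_i^{[0]}X_i\Psi_i^{[\infty]T}\Big\rangle: X_i^T=-X_i\Big\}.$$
By skew-symmetry, replacing $\Psi_i^{[0]}$ with $\Psi_i(\theta_i)$ does not change these matrices.

Let $f=\check\theta^T\hat f\check\theta$ with $\hat f$ symmetric. We write $f\in\mathcal C^1_m$ if $f$ passes the *PiDSV test* [5, Lemma 1]: for some constant matrices $N_i$,
$$\hat f+\Big\langle\sum_i\Psi_i(\theta_i)N_i\Big\rangle\ge0\quad\text{for all }\theta\in\{-1,1\}^k.\tag{1}$$
We write $f\in\mathcal C^2_m$ if $f$ passes the *PDSV test* [5, Theorem 1]. Once its products are expanded, this test asks for $K_0,\dots,K_k\in\mathcal K$ and vectors $l_j$ such that
$$\hat f+K_0+\sum_jg_jK_j+\sum_j\big\langle(\theta_j^2e_0-e_{2\iota_j})l_j^T\big\rangle\ge0\quad\text{whenever all }\theta_j^2\in\{0,1\}.\tag{2}$$
In [5], strict positivity is checked by applying these tests to $f-\varepsilon$.

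For $f\ge0$ on $\Omega$ and any of the cones $\mathcal C$ in this paper, define the error
$$E(f;\mathcal C)=\inf\{\varepsilon\ge0:f+\varepsilon\in\mathcal C\}.$$

*Problem 1:* If $f$ passes (1) or (2), determine how large its errors in the other two hierarchies can be as their level grows.

### B. Vertex Certificates

Call a symmetric affine matrix $L(y)=L_0+\sum_iy_iL_i$ *admissible* if $L\ge0$ on $[-1,1]^k$. For $d\in\{1,2\}$, put
$$\mathcal V^d_m=\{z(\theta)^TL(T_d(\theta))z(\theta):\ L\text{ admissible},\ z\text{ a polynomial vector of level }m\}.$$
Direct sums show that this is a convex cone. We also write
$$x_\pm(t)=\tfrac12(1\pm T_d(t)),$$
with $d$ given by the context.

*Lemma 1:* For $m\ge2$, the following hold.

(a) $\mathcal V^1_{m-1}\subset\mathcal C^1_m\subset\mathcal V^1_m$.

(b) $\mathcal V^2_{\lfloor m/2\rfloor}\subset\mathcal C^2_m\subset\mathcal V^2_m$. Moreover, every $f\in\mathcal C^2_m$ of level $m+2$ belongs to $\mathcal V^2_{\lfloor m/2\rfloor+1}$.

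(c) Every scalar element of $\mathcal P_m$ belongs to $\mathcal V^1_m\cap\mathcal V^2_m$.

*Proof:* The inclusions $\mathcal C^d_m\subset\mathcal V^d_m$ follow by taking $z=\check\theta$.

The space $\mathcal K$ is spanned by the matrices $\langle e_\alpha e_{\beta+\iota_i}^T\rangle-\langle e_{\alpha+\iota_i}e_\beta^T\rangle$. Any two pairs of exponents with the same sum are connected by such unit transfers. Hence $\mathcal K$ consists of all symmetric $K$ with $\check\theta^TK\check\theta\equiv0$ (cf. [4]).

Let $f$ belong to the leftmost cone in (a) or (b). Padding with zeros, write
$$f=\check\theta^T\Big(Q_0+\sum_j\theta_j^dQ_j\Big)\check\theta,$$
where the middle matrix is positive semidefinite on $\Omega$. For $d=1$, take $N_j=\frac12\Psi_j^{[\infty]T}Q_j$. For $d=2$, the polynomial $\check\theta^TQ_j\check\theta$ has level $m$. Write it as $2l_j^T\check\theta$ and take $K_j=\langle e_0l_j^T\rangle-Q_j\in\mathcal K$.

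In both cases the coefficient of $\theta_j^d$ in the test matrix is now $Q_j$. The remaining discrepancy is constant and represents the zero polynomial, so it lies in $\mathcal K$. It can be absorbed into the $N_j$ or into $K_0$.

For the last claim in (b), write the matrix in (2) as $Q_0+\sum_j\theta_j^2Q_j$. For $j\ge1$, the polynomial $\check\theta^TQ_j\check\theta=2l_j^T\check\theta$ has level $m$. Hence $\check\theta^TQ_0\check\theta$ has level $m+2$. Each vertex matrix is therefore a positive semidefinite Gram matrix of a polynomial of level $m+2$. Its rows and columns with some $\alpha_i>m/2+1$ must vanish, which proves the claim.

Finally, (c) follows from $1-t^2=x_+(t)(1-t)^2+x_-(t)(1+t)^2$ for $d=1$, and from $1-t^2=x_-(t)$ for $d=2$. ■

An admissible $L$ satisfies $-L_0\le L_i\le L_0$, so each $L_i$ vanishes on $\ker L_0$. Factoring $L_0=B^TB$ with $B$ of full row rank gives
$$L(y)=B^T(I+A(y))B,\qquad A(y)=\sum_iy_iA_i.\tag{3}$$
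Both $I+A$ and $I-A$ are admissible. In particular, the operator norm of $A(y)$ is at most $\max_i|y_i|$.

We use the following classical facts; see [15] for (F1) and (F3).

**(F1)** A univariate polynomial that is non-negative on $\mathbb R$ is SOS. One of degree at most $2n$ that is non-negative on $[-1,1]$ equals $s_0+(1-t^2)s_1$, with $s_0,s_1$ SOS and both summands of degree at most $2n$.

**(F2)** Let $q_i(\theta_i)$ be SOS and at most $1$ on $[-1,1]$. Then $1-\prod_iq_i$ has an SOS certificate whose individual and total degrees do not exceed those of $\prod_iq_i$. This follows from (F1) and the identity $1-\prod_iq_i=\sum_i(1-q_i)\prod_{j<i}q_j$.

**(F3)** Let $p$ be a scalar or vector polynomial of degree at most $n$ with $|p|\le1$ on $[-1,1]$. On that interval, $|p'(t)|\le n^2$ (Markov) and $\sqrt{1-t^2}\,|p'(t)|\le n$ (Bernstein). Outside it, $|p(t)|\le(2|t|)^n$ (Chebyshev).

## III. MAIN RESULTS

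We begin with the upper bound for the matrix cube problem and transfer it to the SV tests. We then prove the matching lower bound and compare the hierarchies.

### A. SOS Certificates for the Matrix Cube

Let $\rho^d_k(m)$ be the infimum of the numbers $\varepsilon\ge0$ such that
$$L(T_d(\theta))+\varepsilon L(0)\in\mathcal P_m$$
for every admissible $L$ of every size. Define $\bar\rho^d_k(m)$ in the same way with $\bar{\mathcal P}_m$. The case $d=1$ is the matrix cube problem itself.

*Theorem 1:* Let $k\ge1$ and $d\in\{1,2\}$. For every integer $n\ge36k$,
$$\rho^d_k(n+3)\le16k^2\Big(\frac{18k}{n}\Big)^{4n}.\tag{4}$$
Moreover, for fixed $k$, we have $\bar\rho^d_k(m)\le m^{-(4-o(1))m}$ as $m\to\infty$.

The proof uses two lemmas. The first gives an exact certificate after multiplication by a scalar polynomial very close to $1$. The second removes this multiplier, at a cost equal to the square of its distance from $1$.

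For $n\ge36k$, put
$$\eta=\frac{(4\pi k)^{2n}}{(2n)!}\le\Big(\frac{18k}{n}\Big)^{2n}\le\frac1{8k},\qquad\omega(t)=t^{n-2}(t^2-1),$$
$$w(t)=1+2\eta\,\omega(t)^2,\qquad W_0(\theta)=\prod_iw(\theta_i).$$

*Lemma 2:* Every admissible $L$ satisfies $W_0(\theta)L(T_d(\theta))\in\mathcal P_{n+1}\cap\bar{\mathcal P}_{kn+1}$.

*Proof:* We first replace $x_\pm$ by weights that are non-negative on all of $\mathbb R$. For odd $j\ge1$, let $c_j=8/(\pi j)^2$. These numbers sum to $1$, and the Fourier series of $|t|$ gives
$$|t|=\sum_{j\text{ odd}}c_j\sin^2\frac{\pi jt}2,\qquad1-|t|=\sum_{j\text{ odd}}c_j\cos^2\frac{\pi jt}2\qquad(|t|\le1).$$
Keep the terms with $j<2k$ and normalize:
$$\gamma=\sum_{j<2k,\ j\text{ odd}}c_j\ge1-\frac1{4k},\qquad S(t)=\frac1\gamma\sum_{j<2k,\ j\text{ odd}}c_j\sin^2\frac{\pi jt}2.$$
Then $0\le S\le1$ on $\mathbb R$. On $[-1,1]$, we have $S\le|t|/\gamma$ and $1-S\le(1-|t|)/\gamma$.

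Put $s_+(t)=S((1+t)/2)$ if $d=1$, and $s_+(t)=S(t)^2$ if $d=2$. Put $s_-=1-s_+$. Both weights are non-negative on $\mathbb R$, and $s_\pm\le x_\pm/\gamma^2$ on $[-1,1]$. For $d=2$, the bound on $s_-$ uses $s_-=(1-S)(1+S)$. Since $\gamma^2\ge1-1/(2k)$,
$$(k-1)s_\pm\le(k-\tfrac12)x_\pm\quad\text{on }[-1,1].\tag{5}$$

Next we replace these weights by polynomials. The function $s_+$ is a combination of exponentials $e^{\mathrm i\lambda t}$ with $|\lambda|\le4\pi k$, whose coefficients have moduli summing to at most $1$. Hence $|s_+^{(2n)}|\le(4\pi k)^{2n}$ on $\mathbb R$.

Let $H$, of degree less than $2n$, interpolate $s_+$ at the zeros of $\omega^2$, counted with multiplicity. The Hermite remainder formula gives $|s_+-H|\le\eta\omega^2$ on $\mathbb R$. Define
$$a_+=H+\eta\omega^2,\qquad a_-=1-H+\eta\omega^2,\qquad b_\pm=kwx_\pm-(k-1)a_\pm.$$
Then $0\le s_\pm\le a_\pm\le s_\pm+2\eta\omega^2$ on $\mathbb R$, so the $a_\pm$ are SOS of degree at most $2n$.

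On $[-1,1]$, we have $\omega^2\le t^2(1-t^2)^2\le x_\pm$. Together with (5) and $w\ge1$, this gives
$$b_\pm\ge(\tfrac12-2k\eta)x_\pm\ge0\quad\text{on }[-1,1].$$
The $b_\pm$ have degree at most $2n+2$, and
$$a_++a_-=b_++b_-=w,\qquad(k-1)(a_+-a_-)+(b_+-b_-)=kwT_d.\tag{6}$$

Identifying signs with $\pm1$, we claim that
$$W_0(\theta)L(T_d(\theta))=\frac1k\sum_{j=1}^k\ \sum_{\nu\in\{\pm1\}^k}b_{\nu_j}(\theta_j)\prod_{i\ne j}a_{\nu_i}(\theta_i)\,L(\nu).\tag{7}$$
Indeed, since $L$ is affine, the inner sum equals $W_0L(y^{(j)})$. Here the $j$-th coordinate of $y^{(j)}$ is $(b_+-b_-)/w$ evaluated at $\theta_j$, and for $i\ne j$ its $i$-th coordinate is $(a_+-a_-)/w$ evaluated at $\theta_i$. By (6), the average of the points $y^{(j)}$ is $T_d(\theta)$.

In each term of (7), every factor except $b_{\nu_j}$ is SOS. Applying (F1) to that factor finishes the proof. ■

*Lemma 3:* Let $A(\theta)$ be a symmetric polynomial matrix of total degree at most $2$. Let $W=1+\Delta$ be a scalar polynomial, and let $0<\delta\le\frac12$. If $W(I\pm A)$ and $\delta\pm\Delta$ belong to $\mathcal P_N$, then
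$$I+A+\delta^2I\in\mathcal P_{N+2}.$$
The same statement holds for $\bar{\mathcal P}$.

*Proof:* First,
$$2W(I-A^2)=(I-A)\,W(I+A)\,(I-A)+(I+A)\,W(I-A)\,(I+A)\in\mathcal P_{N+2}.$$
For $c=\pm\delta$, the matrix
$$\begin{aligned}Z_c&=(I+A)^2-c(I-A^2)+2\delta^2I\\&=(1+c)\Big(A+\frac{I}{1+c}\Big)^2+\Big(2\delta^2-\frac{c^2}{1+c}\Big)I\end{aligned}$$
is SOS of degree at most $4$. The claim follows from the identity
$$2(I+A+\delta^2I)=W(I-A^2)+\frac{\delta+\Delta}{2\delta}Z_\delta+\frac{\delta-\Delta}{2\delta}Z_{-\delta}.\qquad■$$

*Proof of Theorem 1:* By (3), we may assume $L=I+A$. Lemma 2 applies to both $I+A$ and $I-A$.

Put $p_i=2\eta\,\omega(\theta_i)^2$, so that $W_0=\prod_i(1+p_i)$. As a polynomial in the quantities $\omega(\theta_i)^2$, the difference $W_0-1$ has non-negative coefficients summing to $(1+2\eta)^k-1\le4k\eta$. By (F2), Lemma 3 applies with $W=W_0$, $\delta=4k\eta$ and $N=n+1$. This proves (4).

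For total degree, we make the multiplier closer to $1$. Fix an even integer $r$, and let $\sigma(p)$ be the Taylor polynomial of $\prod_i(1+p_i)^{-1}$ of total degree $r$. Then
$$\sigma(p)=\int_{[0,\infty)^k}e^{-\sum_i\lambda_i}\sum_{j=0}^r\frac{(-\lambda^Tp)^j}{j!}\,d\lambda.$$
An even-degree Taylor polynomial of the exponential is positive on $\mathbb R$, hence SOS. Integrating Gram matrices shows that $\sigma$ is SOS.

Take $W=\sigma(p)W_0$. By Lemma 2, $W\cdot(I\pm A(T_d(\theta)))\in\bar{\mathcal P}_{n(r+k)+1}$. The polynomial $W-1$ contains only monomials in $p$ of degrees $r+1,\dots,r+k$, with coefficients independent of $n$. Therefore (F2) and Lemma 3 give, for large $n$,
$$\bar\rho^d_k\big(n(r+k)+3\big)\le C_{k,r}\,\eta^{2(r+1)}.$$
Choosing $n=\lfloor(m-3)/(r+k)\rfloor$, we obtain
$$\limsup_{m\to\infty}\frac{\log\bar\rho^d_k(m)}{m\log m}\le-\frac{4(r+1)}{r+k}.$$
Letting $r\to\infty$ gives the second claim. ■

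### B. From Slack Variables to SOS

The next theorem is a quantitative converse of [5, Theorem 2].

*Theorem 2:* Let $f\in\mathcal V^d_m$. For all $n\ge1$,
$$E(f;\mathcal P_{m+n})\le(2m+2)^{k+2}\rho^d_k(n)\|f\|,\qquad E(f;\bar{\mathcal P}_{km+n})\le(2m+2)^{k+2}\bar\rho^d_k(n)\|f\|.\tag{8}$$
If $k\le2$, then $f\in\mathcal P_{m+d}$.

*Proof:* By (3), write $f=z^T(I+A(T_d(\theta)))z$. For $\varepsilon>\rho^d_k(n)$, we have $f+\varepsilon|z|^2\in\mathcal P_{m+n}$, and similarly in total degree. For (8) it therefore suffices to prove
$$(2m+2)^{k+2}\|f\|-|z|^2\in\mathcal P_m.\tag{9}$$

Let $N\in\{m+1,m+2\}$ be even. At every zero $t$ of $T_N$,
$$|T_d(t)|\le\cos\frac{\pi}{2N}\le1-N^{-2}.$$
Thus $|z|^2\le N^2\|f\|$ on the product grid of these zeros.

Expand $z$ in the orthonormal product Chebyshev basis, with vector coefficients $z_\alpha$. Gauss–Chebyshev quadrature on the grid is exact for $|z|^2$, so
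$$\kappa:=\sum_\alpha|z_\alpha|^2\le N^2\|f\|.$$
Put $q=1+2\sum_{j=1}^mT_j^2$. The Gram matrix of the $z_\alpha$ is at most $\kappa I$, so $\kappa\prod_iq(\theta_i)-|z|^2$ is SOS. By (F2), $(2m+1)^k-\prod_iq(\theta_i)\in\mathcal P_m$. These two facts prove (9).

For $k\le2$, we use the theorem of Chen and Lall [7, Theorem 14] that every admissible $L$ belongs to $\bar{\mathcal P}_1$. It can be checked as follows. The matrices $X=A_1+A_2$ and $Y=A_1-A_2$ are contractions. We have $2(I+A)=(I+A)^2+(I-A^2)$ and
$$\begin{aligned}4(I-A(y)^2)={}&(y_1+y_2)^2(I-X^2)+(y_1-y_2)^2(I-Y^2)\\&+(1-y_1^2)(2I+\langle XY\rangle)+(1-y_2^2)(2I-\langle XY\rangle).\end{aligned}$$
Since $1-T_2(t)^2=4t^2(1-t^2)$, it follows that $L(T_d(\theta))\in\mathcal P_d$ for both values of $d$. Hence $f\in\mathcal P_{m+d}$. ■

### C. Sharpness of Theorem 1

We now construct an example in three indeterminates. Let
$$G=\begin{bmatrix}4&3&0&-3\\3&4&3&0\\0&3&4&3\\-3&0&3&4\end{bmatrix},$$
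$$L^\star(y)=4\operatorname{diag}(1+y_2,\,1+y_3,\,1-y_2,\,1-y_3)+\frac{1-y_1}2\,G.\tag{10}$$

This matrix is admissible. At a vertex, the diagonal term has two cyclically adjacent entries equal to $0$ and two equal to $8$. Partition $G$ accordingly. Its diagonal blocks are at least $I$, and its off-diagonal block has norm $3$. Since $1\cdot(8+1)\ge3^2$, we get $L^\star\ge0$ at vertices with $y_1=-1$. The case $y_1=1$ is immediate.

Use the coordinates
$$(u,v)=\Big(\frac{1+\theta_2}2,\frac{1+\theta_3}2\Big)\ \text{ if }d=1,\qquad(u,v)=(\theta_2,\theta_3)\ \text{ if }d=2.$$
Put
$$(\ell_1,\ell_2,\ell_3,\ell_4)=(u,v,1-u,1-v),\qquad\zeta_j=\prod_{i\ne j}\ell_i,\qquad h=\zeta^TG\zeta,$$
and define $f_d=\zeta^TL^\star(T_d(\theta))\zeta$. Explicitly,
$$f_d=8\big(u^d\zeta_1^2+v^d\zeta_2^2+(1-u^d)\zeta_3^2+(1-v^d)\zeta_4^2\big)+\frac{1-T_d(\theta_1)}2\,h.\tag{11}$$
Thus $f_d\in\mathcal V^d_2$. By Lemma 1, $f_1\in\mathcal C^1_3$ and $f_2\in\mathcal C^2_4$.

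*Theorem 3:* There is an absolute constant $c>0$ such that, for all $k\ge3$ and $m\ge2$,
$$E(f_1;\mathcal V^2_m)\ge(c/m)^{4m},\qquad E(f_2;\mathcal V^1_m)\ge(c/m)^{4m}.\tag{12}$$
By Lemma 1(c), the same bounds hold with $\mathcal P_m$ or $\bar{\mathcal P}_m$ in place of these cones.

We need one more lemma. It says that, where an element of $\mathcal V^d_m$ is small on a suitable part of a facet, its inward derivative is close to a single SOS polynomial.

*Lemma 4:* Let $k=3$, $m\ge1$ and $F\in\mathcal V^d_m$. There is a polynomial vector $R(\xi)$ of level $m$ in $\xi=(\theta_2,\theta_3)$ such that
$$\Big||R(\xi)|^2+\partial_1F(1,\xi)\Big|\le48m^2\sqrt{F(1,\xi)\max_{|t|\le1}F(t,\xi)}\tag{13}$$
for every $\xi\in[-1,1]^2$ with $x_+(\theta_2)x_+(\theta_3)\ge1/16$.

*Proof:* Write $F=z^TL(T_d(\theta))z$. Put $\beta=x_+'(1)=d^2/2$ and
$$R(\xi)=\sqrt\beta\,L(-1,1,1)^{1/2}z(1,\xi).$$
Fix $\xi$, and abbreviate
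$$z_1=z(1,\xi),\qquad\mu=F(1,\xi),\qquad M=\max_{|t|\le1}F(t,\xi).$$
Let $L_\pm=L(\pm1,T_d(\xi))$ and $P_\pm(t)=L_\pm^{1/2}z(t,\xi)$. Then
$$F(t,\xi)=x_+(t)|P_+(t)|^2+x_-(t)|P_-(t)|^2.$$
Since $L$ is affine, $L_--L_+=L(-1,1,1)-L(1,1,1)$. Differentiating at $t=1$ therefore gives
$$|R(\xi)|^2+\partial_1F(1,\xi)=2P_+(1)^TP_+'(1)+\beta z_1^TL(1,1,1)z_1.\tag{14}$$

On $[\frac12,1]$, we have $x_+\ge\frac14$, so $|P_+|\le2\sqrt M$. Markov's inequality gives $|P_+'(1)|\le8m^2\sqrt M$. Also $|P_+(1)|=\sqrt\mu$. The first term on the right of (14) thus has modulus at most $16m^2\sqrt{\mu M}$.

Bilinear interpolation from the four vertices with $y_1=1$ gives
$$L_+\ge x_+(\theta_2)x_+(\theta_3)L(1,1,1).$$
The second term thus lies between $0$ and $32\mu$. Since $\mu\le M$, (13) follows. ■

*Proof of Theorem 3:* Setting any further indeterminates to zero reduces the claim to $k=3$. The errors are non-increasing in $m$, so it suffices to show that
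$$\liminf_{m\to\infty}\ m\,E(f_d;\mathcal V^{3-d}_m)^{1/(4m)}>0.$$
Suppose not. Then, along a sequence $m\to\infty$, there are numbers $\varepsilon=\varepsilon_m>0$ with $F=f_d+\varepsilon\in\mathcal V^{3-d}_m$ and
$$(Cm)^{2m}\sqrt\varepsilon\to0\quad\text{for every fixed }C>0.\tag{15}$$
All limits below are along this sequence, and implied constants are absolute.

Apply Lemma 4 with $3-d$ in place of $d$. Its condition on $\xi$ holds on the four corner squares
$$u,v\in[0,\tfrac14]\cup[\tfrac34,1].$$
Indeed, there $|\theta_2|,|\theta_3|\ge\frac12$ if $d=1$, and $\theta_2,\theta_3\ge0$ if $d=2$. By (11), $\partial_1F(1,\xi)=-d^2h/2$. After rescaling $R$, we obtain on these squares
$$\big||R|^2-h\big|\le96m^2\sqrt{\mu M},\tag{16}$$
with $\mu,M$ as in Lemma 4. In particular, $|R|=O(m)$ there. By Markov's inequality, the second derivatives of $R$ are $O(m^5)$ there.

Call $\{\ell_i=0\}$ edge $i$ of the unit square, with indices taken modulo $4$. For adjacent $i,j$, let $r_{ij}$ be the derivative of $R$ at the corner $\ell_i=\ell_j=0$, in the unit direction pointing into edge $i$.

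*Step 1: the corners.* Use $\ell_i,\ell_j$ as coordinates at their common corner, and put $\tau=\varepsilon^{1/3}$. At the corner itself, $h=0$ and $\mu=M=\varepsilon$. So $|R|=O(m\tau^{3/2})$ at that point.

Now consider $(\ell_j,\ell_i)=(a\tau,b\tau)$ with $a,b\in\{0,1\}$. By (11), $\mu=O(\tau^3)$ and $M=O(\tau^2)$. Also
$$h=\tau^2(4a^2+2G_{ij}ab+4b^2)+O(\tau^3),$$
while Taylor's formula gives
$$R=\tau(ar_{ij}+br_{ji})+O(m\tau^{3/2}+m^5\tau^2).$$
The right side of (16) is $O(m^2\tau^{5/2})$. Dividing by $\tau^2$ and using (15), we find
$$|r_{ij}|^2\to4,\qquad r_{ij}^Tr_{ji}\to G_{ij}.\tag{17}$$

*Step 2: the edges.* We show that the vectors at the two ends of an edge agree in the limit. Parametrize edge $i$ by $t\in[0,1]$, and write $R(t)$ for the restriction of $R$ to its line. On this edge, $h=4t^2(1-t)^2$ and $\mu=\varepsilon$. By (16), the polynomial
$$|R(t)|^2-4t^2(1-t)^2,$$
which has degree at most $2m$, is $O(m^2\sqrt\varepsilon)$ on $[0,\frac14]$.

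Fix $K\ge12$ and put $D=Km$. By Chebyshev's inequality, the modulus of this polynomial on $[-D,D]$ is bounded by a number
$$\chi=O\big(m^2(18D)^{2m}\sqrt\varepsilon\big).$$
By (15), $D\sqrt\chi\to0$. Moreover,
$$|R(t)|\le2|t(1-t)|+\sqrt\chi\quad\text{on }[-D,D].$$

Define the polynomial vector $U$ by
$$R(t)=t(1-t)U(t)+(1-t)R(0)+tR(1).$$
For $t\in[-D,D]\setminus(-1,2)$, we have $|t(1-t)|\ge2$. At such points, for large $m$,
$$|U(t)|\le2+(D+1)\sqrt\chi\le3.$$
Let $U^*=\max_{[-D,D]}|U|$. Bernstein's inequality gives $|U'|\le2U^*/K$ on $[-1,2]$. Consequently $U^*\le3+6U^*/K$, so $U^*\le6$ and
$$|U(1)-U(0)|\le12/K.$$
The inward derivatives at the ends of the edge are $R'(0)=U(0)+o(1)$ and $-R'(1)=U(1)+o(1)$. Since $K$ was arbitrary,
$$r_{i,i-1}-r_{i,i+1}\to0.\tag{18}$$

*Step 3: the cycle.* Put $r_i=r_{i,i+1}$. By (17) and (18), $|r_i|^2\to4$ and $r_i^Tr_{i+1}\to G_{i,i+1}$. Hence
$$r_2^T(r_1+r_3)+r_4^T(r_3-r_1)\to12.$$
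By Cauchy–Schwarz, as in Tsirelson's inequality [16], this expression is at most
$$\sqrt{|r_2|^2+|r_4|^2}\,\sqrt{2|r_1|^2+2|r_3|^2}\to8\sqrt2<12.$$
This contradiction proves (12). ■

### D. Comparison of the Hierarchies

Put $\Lambda(\varepsilon)=\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Together with Lemma 1, the following result solves Problem 1 for $k\ge3$. The case $k\le2$ is covered by Theorem 2.

*Corollary 1:* Fix $k\ge3$ and $d\in\{1,2\}$.

(a) With an absolute constant $c'>0$, for all $m\ge36k+3$,
$$(c'/m)^{4m}\le\rho^d_k(m)\le(72k/m)^{4m}.$$
Also, $\bar\rho^d_k(m)=m^{-(4+o(1))m}$.

(b) Let $f$ be a fixed polynomial in $\mathcal V^d_{m_0}$ for some $m_0$. As $\varepsilon\to0$, the least $m$ with $f+\varepsilon\in\bar{\mathcal P}_m$ is at most $(\frac14+o(1))\Lambda(\varepsilon)$.

(c) For each of the hierarchies $\bar{\mathcal P}_m$, $\mathcal P_m$ and $\mathcal V^{3-d}_m$, the least level containing $f_d+\varepsilon$ is $(\frac14+o(1))\Lambda(\varepsilon)$.

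*Proof:* The upper bounds in (a) follow from Theorem 1. Setting extra indeterminates to zero shows that $\bar\rho^d_k\ge\rho^d_k\ge\rho^d_3$. Theorems 2 and 3 give
$$6^5\|f_d\|\,\rho^d_3(m)\ge E(f_d;\mathcal P_{m+2})\ge\big(c/(m+2)\big)^{4(m+2)},$$
which proves the lower bounds.

For (b) and (c), Theorems 1 and 2 give $E(f;\bar{\mathcal P}_m)\le m^{-(4-o(1))m}$, and Theorem 3 gives the matching lower bound for $f_d$. It remains to note that $4m\log m\sim\log(1/\varepsilon)$ is equivalent to $m\sim\Lambda(\varepsilon)/4$. ■

The estimate (8) also applies to polynomials that no test certifies exactly.

*Corollary 2:* Let $k\ge1$ and $a>0$, and let $f$ be a polynomial that is non-negative on $\Omega$. The three sequences
$$m^aE(f;\mathcal P_m),\qquad m^aE(f;\mathcal C^1_m),\qquad(m/2)^aE(f;\mathcal C^2_m)$$
have the same upper limit and the same lower limit in $[0,\infty]$.

*Proof:* By Lemma 1(c), $E(f;\mathcal V^d_m)\le E(f;\mathcal P_m)$. These errors are eventually bounded by [1]. Apply (8) to $f+\varepsilon$, with $\varepsilon$ decreasing to $E(f;\mathcal V^d_m)$. For $n\sim\log m$, Theorem 1 shows that $\rho^d_k(n)$ decays faster than every power of $m$. Hence
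$$E(f;\mathcal P_{m+n})\le E(f;\mathcal V^d_m)+o(m^{-a}).$$
Since $n=o(m)$ and the errors are monotone, the sequences $m^aE(f;\mathcal P_m)$ and $m^aE(f;\mathcal V^d_m)$ have the same upper and lower limits. Lemma 1(a) and (b) transfer this to $\mathcal C^1_m$ and $\mathcal C^2_m$. ■

*Remark 1:* The factor $2$ in the third sequence arises because the polynomials $l_j^T\check\theta$ in (2) have level $m$, not $2m$. The SOS test in [5, Lemma 3] restricts its multipliers in the same way. This is why Corollary 2 is consistent with the comparison made there.

*Remark 2:* Describing the cube by $1\pm\theta_i\ge0$ changes SOS levels by at most one. This follows from $2(1\pm t)=(1\pm t)^2+(1-t^2)$ and the identity used for Lemma 1(c). The rate $m^{-(4+o(1))m}$ therefore also holds for that description, which is the one used in spectrahedral containment [8].

## IV. EXAMPLES

We illustrate the results with three cases. All statements here are analytic consequences of the theorems.

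The first case is the Motzkin polynomial used in the tables of [5]. It has two indeterminates. By Theorem 2, every lower bound certified by the PDSV test at level $m$ is also certified in $\mathcal P_{m+2}$, whatever the size of the box.

The second case consists of the polynomials (11). Table I follows from Lemma 1 and Corollary 1. Its second row shows that parameter dependence can certify a polynomial that constant slack variables miss at every level. Its first row shows the reverse.

**TABLE I.** Least level that certifies the polynomial as $\varepsilon\to0$

| Polynomial | SOS, $\mathcal P_m$ | PiDSV, test (1) | PDSV, test (2) |
|---|---|---|---|
| $f_1+\varepsilon$ | $\sim\Lambda(\varepsilon)/4$ | at most $3$ | $\sim\Lambda(\varepsilon)/2$ |
| $f_2+\varepsilon$ | $\sim\Lambda(\varepsilon)/4$ | $\sim\Lambda(\varepsilon)/4$ | at most $4$ |

The third case is $g_1g_2=(1-\theta_1^2)(1-\theta_2^2)$. Its SOS error is bounded below by a positive constant times $m^{-8}$ [9, Theorem 4], and the exact order $m^{-4}$ is announced in [10, Theorems 2.10 and 2.12]. By Corollary 2, these estimates carry over to both SV tests. This polynomial is multi-affine in $\theta_1^2,\theta_2^2$ and non-negative at the vertices. Theorem 1 therefore fails for $d=2$ if multi-affine matrices are allowed in place of affine ones.

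## V. CONCLUSIONS

With at most two indeterminates, the two SV tests gain at most two levels over the SOS test. With three or more, their hierarchies are incomparable and both are strictly stronger than the SOS hierarchy. For a fixed polynomial that either test certifies, the SOS level needed at margin $\varepsilon$ is at most $(\frac14+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$, and this is sharp. The same analysis gives the worst-case rate $m^{-(4+o(1))m}$ for the matrix SOS relaxation of the matrix cube problem with fixed $k\ge3$. The dependence on $k$ is left open: for large $m$, our bounds place $m\,\rho^d_k(m)^{1/(4m)}$ between a positive absolute constant and $72k$.
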